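# Advice Querying for Online Load Balancing and AdWords: Tight Budget Tradeoffs when the Optimal Value Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented algorithms for online allocation often consult a predictor on every request. We ask how many of these consultations are needed. An algorithm managing $m$ resources may ask, at most $B$ times, how a hidden reference solution serves the current request. It is told the value of that solution in advance. The requests are fixed by an oblivious adversary, and their number is unbounded.

For randomized algorithms and an optimal reference solution, we determine the tradeoff between budget and competitive ratio up to constant factors. For makespan on unrelated machines, the ratio is

- $\Theta(\log(m/B)+\log^* m)$ for $B\le m$,
- $\Theta(1+\log^* m-\log^*(B/m))$ for $m\le B\le m\ln m$,
- $1+\Theta(\sqrt{m\log m/B})$ for larger $B$.

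The upper bounds extend to routing, and the last one to every monotone norm. For AdWords with arbitrary bids and $B\ge m$, the ratio is $1-\Theta(\sqrt{m/B})$. Our algorithms make integral decisions, and they choose when to query by pricing queries as one more resource.

## 1 Introduction

Learning-augmented algorithms use predictions to improve on worst-case guarantees [21, 25]. A particularly convenient prediction is a recommended action [2, 22]. Any planner, trained policy or human expert can provide one, and following all the recommendations reproduces the performance of their author. However, an allocation system may serve billions of requests with a few hundred machines, and it cannot call an expensive model on each of them.

Benomar and Perchet [4] proposed to give the algorithm a fixed budget of predictions and to let it decide when to spend them. They treated three problems by separate arguments. In the only one involving many decisions, non-clairvoyant scheduling, they proved that the budget must be linear in the number of jobs to be of any use. Two questions remain. Is there a general rule for timing the queries? And can a budget that does not grow with the input replace advice on every request?

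We answer both positively for allocation problems with finitely many resources, provided that the algorithm is randomized and knows the scale of the advised solution. We then determine what each budget is worth in two central problems of competitive analysis.

**Load balancing and routing.** Each request comes with a finite set of options, and each option is a nonnegative vector of loads on $m$ resources. The algorithm irrevocably picks one option per request, and aims to minimize the largest total load, called the makespan. With unrelated machines, each option loads a single machine. Restricted assignment is the special case where a job has the same size on all its eligible machines. In routing, the resources are edges and the options are paths. Without advice, the competitive ratio is $\Theta(\log m)$ [1, 3].

**AdWords.** There are $m$ advertisers with known spending limits $C_1,\dots,C_m$. Item $t$ arrives with bids $v^t_i\in[0,C_i]$ and is given to at most one advertiser. Advertiser $i$ pays the smaller of $C_i$ and the sum of its winning bids, and the goal is to maximize the revenue. Without advice, the best ratio for small bids is $1-1/e$ [23].

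**The query model.** The instance and a *reference solution* are fixed in advance and hidden. After seeing a request and before serving it, the algorithm may query the option that the reference solution picks for it. At most $B$ queries are allowed in any run, and the number $n$ of requests is unknown. We write $\mathsf{ALG}$, $\mathsf{ADV}$ and $\mathsf{OPT}$ for the values of the algorithm, the reference solution and the optimum. The algorithm is given one number $\Gamma\ge\mathsf{ADV}$. Competitive ratios refer to perfect advice, meaning $\Gamma=\mathsf{ADV}=\mathsf{OPT}$. They keep the same order if $\Gamma$ is too large by a constant factor.

### 1.1 Organization and contributions

In Section 2, we introduce the querying rule. It maintains a price for each resource and a price for queries. It asks for advice with odds equal to the ratio between the price of the cheapest option and the price of a query. We prove that its loads stay below those of any reference solution, up to a small error, on all resources and at all times. The number of queries is controlled by the total load of the reference solution, however many requests there are.

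Section 3 contains our main result, the order of the competitive ratio for the makespan at every budget. With $B=m$ queries the ratio falls from $\Theta(\log m)$ to $\Theta(\log^* m)$. It becomes constant with $m\ln\cdots\ln m$ queries, for any fixed number of logarithms, but not with $O(m)$ queries. For small $\varepsilon$, the ratio $1+\varepsilon$ takes $\Theta(\varepsilon^{-2}m\log m)$ queries, and this many suffice for every monotone norm of the loads. Both assumptions are necessary: without randomization, or without $\Gamma$, the ratio is $\Omega(\log m)$ for every finite budget.

In Section 4, we adapt the rule to rewards and show that the ratio $1-\varepsilon$ for AdWords takes $\Theta(m/\varepsilon^2)$ queries, for small $\varepsilon$. As a consequence, an algorithm designed to receive a recommendation for every item can be run within this budget. It keeps its robustness and loses only $O(\varepsilon)$ in consistency.

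The proofs are in the appendix.

### 1.2 Related work

Besides [4], limited or costly predictions have been studied for online linear optimization [7], caching [16], rent-or-buy problems [13] and non-clairvoyant scheduling [5]. The closest query model is that of Sadek and Eliáš [26], who reduce the number of action predictions for caching and metrical task systems. Shin and Vajanopath [27] do so for metric matching. Their budgets are proportional to the optimal cost or to the length of the input. In the model of Emek et al. [14], advice reaches a random fraction of the requests.

For load balancing, earlier work predicts parameters of the whole instance before it starts. Lattanzi et al. [17] and Li and Xian [19] obtain near-optimal fractional assignments from $O(m)$ such parameters. Online rounding then costs a factor $\Theta(\log\log m/\log\log\log m)$. Cohen and Panigrahi [12] treat general objectives with divisible items. Faw et al. [15] use samples of the input when the optimum is large compared with a single request. In advice complexity, the oracle writes a string tailored to the algorithm, as in [8] for scheduling and [11] for AdWords. These sources of information are not directly comparable with ours. Our oracle only reports individual decisions of an arbitrary solution, and our bounds involve no rounding loss and no smallness assumption. We are not aware of earlier bounds for these problems under a budget of action queries.

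Several of our ingredients are classical. Exponential prices come from Aspnes et al. [1]. Matching the cumulative vector of another strategy is the principle of response-based approachability [6]. Random queries with importance weighting come from label-efficient prediction [10], and our damped updates resemble implicit exploration [24]. Combining these at a fixed query rate gives an error bound that scales with $n$ times the largest option. The price on queries is what removes this dependence. The mechanism behind $\log^* m$, in which ever fewer survivors receive ever more effort, appears in parallel balls-into-bins [18]. Our lower bound adds noisy advice to the halving construction of Azar et al. [3].

## 2 Tracking a hidden solution with few queries

Request $t$ is a finite nonempty set $X^t\subset\mathbb R_+^m$. The reference solution picks $y^t\in X^t$ and the algorithm picks $x^t\in X^t$. Let
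$$L^t=\sum_{s\le t}x^s,\qquad A^t=\sum_{s\le t}y^s,$$
and let $Q^t$ be the number of queries up to time $t$. We omit $t$ for final values. For $x\in\mathbb R^m_+$, we write
$$x_0=\|x\|_\infty,\qquad w_i(x)=1-e^{-x_i}\quad(0\le i\le m).$$

Algorithm 1 keeps a price $\lambda_i$ for each resource and a price $\lambda_0$ for queries. Using a resource without advice makes it more expensive. Seeing the reference solution use it makes it cheaper, and the discount is larger when the query was unlikely.

**Algorithm 1: PriceQuery**

*Input:* $\varepsilon>0$. Set $c=1+\varepsilon$ and $\lambda_0=\dots=\lambda_m=1$. For each request $X$:

1. Let $x^\star\in X$ minimize $P(x)=\sum_{i=1}^m\lambda_i(e^{x_i/c}-1)$, and set $\rho=P(x^\star)/\lambda_0$.
2. With probability $\rho/(1+\rho)$, query $y$ and pick it. Multiply $\lambda_i$ by $\rho/(\rho+w_i(y))$ for $0\le i\le m$. Then multiply $\lambda_0$ by $c\,e^{-y_0}$.
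3. Otherwise pick $x^\star$, and multiply $\lambda_i$ by $e^{x^\star_i/c}$ for $1\le i\le m$.

For routing, step 1 is a shortest path computation. We measure the excess of queries and the excess loads by
$$\Delta_0^t=Q^t\ln(1+\varepsilon)-\sum_{s\le t}\|y^s\|_\infty,\qquad \Delta_i^t=\frac{L_i^t}{1+\varepsilon}-A_i^t\quad(1\le i\le m).$$

**Theorem 2.1.** *Suppose that $(X^t,y^t)$ is determined before the coin of step $t$ is tossed. It may depend on all earlier steps. Then there is a nonnegative supermartingale $(M^t)$ with $M^0=m+1$ such that, for all $t$,*
$$\sum_{i=0}^m e^{\Delta_i^t/2}\le M^t .$$

Ville's inequality states that a nonnegative supermartingale satisfies $\mathbf P(\sup_t M^t\ge a)\le M^0/a$. Hence $Z=\max_{t\ge0}\max_{0\le i\le m}\Delta_i^t$ satisfies
$$\mathbf P(Z>z)\le(m+1)e^{-z/2}.\tag{1}$$

Scaling all options by a factor $\theta$ divides the additive error on the loads by $\theta$ and multiplies the main term of the query bound by $\theta$. Since the theorem allows adaptive inputs, the scaling may differ between resources and may change during the run. Section 3.3 relies on this freedom.

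## 3 Load balancing and routing with $B$ queries

Let $R(m,B)$ be the best competitive ratio for the makespan among randomized algorithms with at most $B$ queries, when $\Gamma=\mathsf{ADV}=\mathsf{OPT}$. Let $\log^* u$ be the number of applications of $\ln$ needed to bring $u$ to at most $1$.

**Theorem 3.1.** *For all $m\ge3$ and $B\ge1$, with absolute implied constants,*
$$R(m,B)-1=\begin{cases}\Theta\big(\ln(m/B)+\log^* m\big)&\text{if } B\le m,\\[2pt] \Theta\big(1+\log^* m-\log^*(B/m)\big)&\text{if } m\le B\le m\ln m,\\[2pt] \Theta\big(\sqrt{m\ln m/B}\,\big)&\text{if } B\ge m\ln m.\end{cases}$$
*The upper bounds hold for arbitrary sets of options. The lower bounds hold for restricted assignment, even on instances with a unique optimal solution.*

We present the lower bound first, then the two algorithms that match it.

### 3.1 What a given budget cannot achieve

Fix an integer $h\ge1$ with $2^h\le m$, a noise level $\eta\in(0,1/2)$ with $h\eta\le1$, and a large integer $N$.

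A *gadget* acts on a set $U$ of machines divided into two fixed halves $U^+$ and $U^-$. It draws a hidden uniform sign $\sigma$ and releases $N$ jobs eligible on $U$, each of size about $|U|/(4N)$. Independently for each job, the reference solution picks a uniform machine of $U^\sigma$ with probability $1-\eta$, and a uniform machine of $U^{-\sigma}$ otherwise.

The algorithm's *guess* is the sign of the half with the larger total load at the end of the gadget, with ties going to $+$. It *errs* if its guess is $-\sigma$. The Kullback–Leibler divergence between the two possible laws of one answer is
$$d=(1-2\eta)\ln\frac{1-\eta}{\eta}.$$

**Lemma 3.2.** *Conditionally on any event preceding a gadget, an algorithm that makes at most $q$ queries in expectation during the gadget errs with probability at least $\frac14e^{-dq}$.*

A *block* consists of $h$ successive gadgets. The first acts on $2^h$ machines, and each later one acts on the half $U^{-\sigma}$ of its predecessor. The instance presents $K=\lfloor m/2^h\rfloor$ independent blocks on disjoint machines, one after another. It ends with one *filler* job per machine, eligible only there, which raises the reference load of that machine to $1$.

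A block *fails* if the algorithm errs in all its gadgets. The algorithm can react to early errors by querying more, which explains the fast growth of the following sequence.

**Lemma 3.3.** *Let $s\ge 8dB/K$, $u_0=1$ and $u_{\ell+1}=4u_\ell\, e^{su_\ell}$. Assume that $u_h\le K/4$. If an algorithm makes at most $B$ queries in expectation on this random instance, then some block fails with probability at least $0.6$. Moreover, $R(m,B)\ge1+h(1-2\eta)/8$.*

The same construction justifies the two assumptions of our model.

**Proposition 3.4.** *Consider restricted assignment with an optimal reference solution and any finite budget $B$. The competitive ratio is $\Omega(\log m)$ for (i) deterministic algorithms, even if they know $\mathsf{OPT}$, and (ii) randomized algorithms that are given no estimate of $\mathsf{OPT}$.*

### 3.2 Near-optimal loads with a large budget

A norm is monotone if $0\le x\le x'$ implies $\|x\|\le\|x'\|$. Running PriceQuery with a suitable fixed scaling gives the following guarantee, whether or not the reference solution is optimal.

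**Theorem 3.5.** *Let the objective be a monotone norm of the load vector. Let $m\ge2$ and suppose that $\varepsilon=\sqrt{10\,m\ln(m+1)/B}\le1$. Given $\Gamma\ge\mathsf{ADV}$, there is an algorithm with at most $B$ queries such that*
$$\mathbf E[\mathsf{ALG}]\le\mathsf{ADV}+10\,\varepsilon\,\Gamma .$$

For the makespan, we can also guard against a poor reference solution or a wrong value of $\Gamma$.

**Corollary 3.6.** *For the makespan, with $m$, $B$ and $\varepsilon$ as above, there is an algorithm with at most $B$ queries such that $\mathbf E[\mathsf{ALG}]\le \mathsf{ADV}+O(\varepsilon)\Gamma$ whenever $\Gamma\ge\mathsf{ADV}$. For every reference solution and every $\Gamma>0$, it also satisfies $\mathsf{ALG}=O(\varepsilon^{-1}\log m)\,\mathsf{OPT}$.*

### 3.3 Concentrating a small budget on loaded resources

With fewer than $m\log m$ queries, not all resources can be tracked accurately. We therefore give each resource a weight, which is its scaling factor in PriceQuery, and raise the weight as the resource fills up. Roughly, a resource of weight $a\ge1$ keeps filling up with probability $e^{-\Omega(a)}$, so we can afford to raise its weight to $e^a$ when it does. Define
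$$g(a)=2a\ \text{ if }a<1,\qquad g(a)=e^a\ \text{ if }a\ge1 .$$

We normalize $\Gamma=1$ and discard all options with $\|x\|_\infty>1$. The reference option is never discarded.

**Algorithm 2: One epoch with adaptive weights**

*Input:* an integer $b\ge1$. Give each resource the weight $a_i=b/m$. Start a fresh copy of PriceQuery with $\varepsilon=1$ on $2b+1$ auxiliary coordinates: one *pool* and $2b$ *slots*. For each request:

1. Give a never-used slot to each resource whose weight is at least $1$ and has just been set or changed.
2. Map each option $x$ to an auxiliary vector. Its pool coordinate is $\sum_{i:a_i<1}a_ix_i$. If $a_i\ge1$, it has the value $a_ix_i$ in the current slot of $i$. It is zero elsewhere. Pick the option chosen by PriceQuery, forwarding its query if it makes one.
3. If resource $i$ has received load at least $56$ since its weight was last set, replace $a_i$ by $g(a_i)$.
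4. End the epoch if $\sum_i a_i>2b$, or if it has made $11b$ queries.

Let $H(\beta)$ be the least number of applications of $g$ that bring $\beta$ to at least $m$.

**Lemma 3.7.** *Assume that $\mathsf{ADV}\le1$. An epoch never runs out of slots, and it adds at most $57(H(b/m)+2)$ to each load. Conditionally on the past, it serves all remaining requests with probability at least $1/2$.*

The full algorithm runs epochs $k=1,2,\dots$ with $b_k=\lfloor B/(11\cdot2^k)\rfloor$. When $b_k=0$, it finishes with the greedy algorithm of [1], which makes no queries.

**Theorem 3.8.** *Let $m\ge3$, $B\ge1$ and $\Gamma\ge\mathsf{ADV}$. This algorithm makes at most $B$ queries, and its expected makespan is*
$$O\Big(1+\big(\ln(m/B)\big)^++\big(\log^* m-\log^*(B/m)\big)^+\Big)\,\Gamma .$$

## 4 AdWords with $B$ queries

We now read the options as rewards, and want to collect almost as much as the reference solution in every coordinate. The danger is reversed: the reference solution might collect rare large rewards that sampling misses. The next rule includes the price of queries in the value of each option, so that a large available reward forces a high query probability.

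**Algorithm 3: PriceQuery for rewards**

*Input:* $\varepsilon\in(0,1]$. Set $\lambda_0=\dots=\lambda_m=1$. For each request $X$ with reference option $y$, write $z_i=e^{(1-\varepsilon)y_i}-1$.

1. Let $x^\star\in X$ maximize $G(x)=\sum_{i=0}^m\lambda_iw_i(x)$, and set $q=G(x^\star)/\lambda_0$.
2. If $q\le1/2$, set $\rho=q/(1-q)$.
   - With probability $q$, query $y$ and pick it. Multiply $\lambda_0$ by $1+\varepsilon/4$, and $\lambda_i$ by $\rho/(\rho-z_i)$ for $i\ge1$.
   - Otherwise pick $x^\star$, and multiply $\lambda_i$ by $e^{-x_i^\star}$ for $0\le i\le m$.
3. If $q>1/2$, query $y$. Pick $x=y$ if $y_0\ge\varepsilon/2$, and $x=x^\star$ otherwise. Multiply $\lambda_0$ by $(1+\varepsilon/4)e^{-x_0}$, and $\lambda_i$ by $(1+z_i)e^{-x_i}$ for $i\ge1$.

**Lemma 4.1.** *Algorithm 3 keeps all prices positive. Under the assumption of Theorem 2.1, it satisfies the conclusion of that theorem, and hence (1), with*
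$$\Delta_0^t=Q^t\ln(1+\varepsilon/4)-\sum_{s\le t}\|x^s\|_\infty,\qquad\Delta_i^t=(1-\varepsilon)A_i^t-L_i^t\quad(1\le i\le m).$$

**Theorem 4.2.** *For AdWords with arbitrary bids, given $\Gamma\ge\mathsf{ADV}$, there is a randomized algorithm with at most $B$ queries such that*
$$\mathbf E[\mathsf{ALG}]\ge\mathsf{ADV}-3\varepsilon\Gamma,\qquad\text{where }\varepsilon=\sqrt{31(m+1)/B}.$$
*For $B\ge m\ge2$ and $\Gamma=\mathsf{ADV}=\mathsf{OPT}$, the optimal competitive ratio is $1-\Theta(\sqrt{m/B})$. This remains true if bids are restricted to be small.*

The decisions of this algorithm can serve as recommendations for another one, such as those of [22, 28].

**Corollary 4.3.** *Consider an AdWords algorithm that receives a recommendation with every item. Suppose that on some class of instances, for all recommendations, its expected revenue is at least $\beta\,\mathsf{OPT}$ and at least $\alpha$ times the revenue of the recommendations. Then, on the same class, some algorithm with at most $B$ queries earns at least $\beta\,\mathsf{OPT}$ in expectation for every reference solution and every $\Gamma>0$. It also earns at least $\alpha(\mathsf{ADV}-3\varepsilon\Gamma)$ whenever $\Gamma\ge\mathsf{ADV}$, with $\varepsilon$ as in Theorem 4.2.*

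## 5 Conclusion

For randomized algorithms that know the scale of the advised solution, the number of recommendations needed in load balancing and AdWords depends on the number of resources and not on the number of requests. Pricing the queries attains the optimal tradeoffs up to constant factors. Our methods need the effect of a decision to be additive and visible on arrival, so they do not cover problems with hidden job sizes or switching costs. We also leave open whether the optimal rate for AdWords can be reached without $\Gamma$.

# Omitted proofs

## A Tracking a hidden solution with few queries

### A.1 Proof of Theorem 2.1

We first show that $\Phi=\sum_{i=0}^m\lambda_i$ is a supermartingale. Condition on the past and on the current pair $(X,y)$. Write $w_i=w_i(y)$, so that $w_i\le w_0<1$.

If $\rho=0$, then $x^\star=0$, no query is made, and no price changes. Suppose that $\rho>0$. Without a query, $\Phi$ increases by $P(x^\star)=\rho\lambda_0$.

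By convexity,
$$e^{y_i/c}-1\le\frac{e^{y_i}-1}{c}=\frac{w_i}{c(1-w_i)}\le\frac{w_i}{c(1-w_0)}.$$
Since $\rho\lambda_0=P(x^\star)\le P(y)$, it follows that $\sum_{i\ge1}\lambda_iw_i\ge c(1-w_0)\rho\lambda_0$. A query therefore decreases $\sum_{i\ge1}\lambda_i$ by
$$\sum_{i\ge1}\frac{\lambda_iw_i}{\rho+w_i}\ \ge\ \frac{c(1-w_0)\rho}{\rho+w_0}\,\lambda_0 .$$
The right side is exactly the new value of $\lambda_0$. So a query decreases $\Phi$ by at least the old value of $\lambda_0$, and the expected change of $\Phi$ is at most
$$\frac{1}{1+\rho}\,\rho\lambda_0-\frac{\rho}{1+\rho}\,\lambda_0=0 .$$

For the analysis, define $\mu_0,\dots,\mu_m$, initially equal to $1$. At each step, multiply $\mu_i$ by $(\rho+w_i)/\rho$ if a query is made, and by $1-w_i$ otherwise. If $\rho>0$, the expected multiplier is $(\rho+w_i+1-w_i)/(1+\rho)=1$. If $\rho=0$, it is at most $1$. Hence each $\mu_i$ is a supermartingale.

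The product $\lambda_0\mu_0$ is multiplied by $ce^{-y_0}$ on a query and by $e^{-y_0}$ otherwise. Thus $\lambda_0\mu_0=e^{\Delta_0}$.

For $i\ge1$, without a query, both $\lambda_i\mu_i$ and $e^{\Delta_i}$ are multiplied by $e^{x_i^\star/c-y_i}$. On a query, $\lambda_i\mu_i$ is unchanged, while $\Delta_i$ changes by $y_i/c-y_i\le0$. Thus $\lambda_i\mu_i\ge e^{\Delta_i}$.

The process $M=\frac12\sum_{i=0}^m(\lambda_i+\mu_i)$ has the required properties, by the inequality of arithmetic and geometric means. ∎

## B Load balancing and routing with $B$ queries

### B.1 Proof of Lemma 3.2

The sign and the reference choices of the gadget are independent of its past, which we treat as internal randomness of the algorithm. Let $\mathbf P_\pm$ be the joint law of this randomness and of the answers received in the gadget, given $\sigma=\pm$. Let $Q$ count the queries in the gadget.

Each answer concerns a new job. The chain rule gives
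$$\mathrm{KL}(\mathbf P_+\|\mathbf P_-)=d\,\mathbf E_+[Q],\qquad \mathrm{KL}(\mathbf P_-\|\mathbf P_+)=d\,\mathbf E_-[Q].$$
At least one of these is at most $dq$.

The Bretagnolle–Huber inequality [9] states that $\mathbf P(E)+\mathbf P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P\|\mathbf P')}$ for every event $E$. The two conditional error probabilities therefore sum to at least $\frac12e^{-dq}$. Averaging over $\sigma$ proves the claim. ∎

### B.2 Proof of Lemma 3.3

**Sizes and reference loads.** Choose the size of each gadget job between $|U|/(4N)$ and $(1+1/N)|U|/(4N)$, so that all subsets of gadget jobs have distinct total sizes. The sizes depend only on the positions of the jobs in the sequence, so they reveal nothing.

As $N\to\infty$, the reference load from a gadget converges in probability to $(1-\eta)/2$ on each machine of $U^\sigma$. It converges to $\eta/2$ on each machine of $U^{-\sigma}$. The half $U^{-\sigma}$ of the last gadget of a block is a single machine, which we call its *last machine*.

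Before the fillers, the limiting reference load is $h\eta/2$ on a last machine. On any other machine it is at most $(1-\eta)/2+(h-1)\eta/2\le1-\eta$. Call the instance *typical* if all these loads are within $N^{-1/3}$ of their limits. By Chebyshev's inequality, this has probability $1-o(1)$. In atypical instances, we omit any filler whose size would not be positive.

For large $N$, a typical instance has reference load exactly $1$ on every machine, so $\mathsf{OPT}=\mathsf{ADV}=1$. Every optimal solution must also have all its loads equal to $1$. Since the fillers are forced and subset sums are distinct, the optimal solution is unique.

**One block.** Let $q_k$ be the expected number of queries in block $k$, conditionally on everything before it. Call the block *light* if $q_k\le8B/K$.

Condition on the past of a light block, and let $f_\ell$ be the probability of erring in its first $\ell$ gadgets, with $f_0=1$. Given these $\ell$ errors, the expected number of queries in the next gadget is at most $q_k/f_\ell$. Lemma 3.2 yields
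$$f_{\ell+1}\ge\tfrac14f_\ell\, e^{-s/f_\ell}.$$
The right side increases with $f_\ell$, so $f_\ell\ge1/u_\ell$ by induction. A light block thus fails with conditional probability at least $1/u_h$.

**All blocks.** We have $\mathbf E\sum_kq_k\le B$. With probability at least $3/4$, the sum is at most $4B$, and then at least $K/2$ blocks are light.

Whether a block is light is determined before it starts. So the probability that at least $K/2$ blocks are light and none of them fails is at most $(1-1/u_h)^{K/2}\le e^{-2}$. Some block therefore fails with probability at least $3/4-e^{-2}>0.6$.

**The makespan.** A gadget raises the algorithm's average load on $U$ by at least $1/4$. After an error, the average load on $U^{-\sigma}$ is at least the average on $U$. The last machine of a failed block thus has load at least $h/4$ before its filler arrives.

In a typical instance, that machine ends with load at least $1+h/4-h\eta/2-o(1)$. The makespan of any solution is at least $1$. Conditionally on the instance being typical, the expected makespan is therefore at least
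$$1+0.6\,h(1-2\eta)/4-o(1).$$
For large $N$, some typical instance gives the stated bound. ∎

### B.3 Proof of Theorem 3.5

Following Lozanovskii [20], let $u$ maximize $\prod_iu_i$ over the convex compact set $\{u\ge0:\|u\|\le\Gamma\}$. All its coordinates are positive. This set contains $A$, so first-order optimality gives $\sum_iA_i/u_i\le m$. After rescaling the coordinates, we may assume that $u=\mathbf 1$. Then
$$\|\mathbf 1\|\le\Gamma,\qquad\sum_t\|y^t\|_\infty\le\|A\|_1\le m .$$

Run PriceQuery with parameter $\varepsilon$ on the options multiplied by $\theta=\ln(m+1)/\varepsilon$. If it asks for query number $B+1$, abandon it, and serve this request and all later ones by an option of least $\ell_1$ norm.

Consider the run that is never abandoned, with its variable $Z\ge0$. By (1),
$$\mathbf E[Z]\le2\ln(m+1)+2\le4\ln(m+1).$$
Its load vector satisfies $L\le(1+\varepsilon)(A+(Z/\theta)\mathbf 1)$. Hence $\mathbf E\|L\|\le\mathsf{ADV}+\varepsilon\Gamma+8\varepsilon\Gamma$.

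If $Z\le4\theta m$, this run makes at most $5\theta m/\ln(1+\varepsilon)\le10\theta m/\varepsilon=B$ queries. The probability of abandoning it is thus at most
$$(m+1)e^{-2\theta m}\le e^{-\theta m}\le\varepsilon/m .$$
The load added after abandoning has $\ell_1$ norm at most $\|A\|_1\le m$, so its norm is at most $m\Gamma$. It contributes at most $\varepsilon\Gamma$ in expectation. ∎

### B.4 Proof of Corollary 3.6

We recall the greedy algorithm of [1], which we also need below. Suppose that some solution $(y^t)$ has makespan at most $1$. The algorithm picks the option minimizing the new value of $\Psi=\sum_i(3/2)^{L_i}$. Step $t$ increases $\Psi$ by at most $\frac12\sum_i(3/2)^{L_i}y_i^t$, where $L$ is the final load. Summing gives $\Psi-m\le\Psi/2$, so the makespan is at most $\log_{3/2}(2m)$. Doubling a guess of the optimum gives a deterministic $O(\log m)$-competitive algorithm $\mathcal C$ that needs no estimate.

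Our algorithm has three stages.

1. Run $\mathcal C$ until its next choice would raise the makespan above $\varepsilon\Gamma$.
2. Run PriceQuery as in B.3, until it asks for query number $B+1$ or its next choice would raise the makespan of this stage above $10\Gamma$.
3. Finish with a fresh copy of $\mathcal C$.

If stage 2 starts, then $\varepsilon\Gamma=O(\log m)\mathsf{OPT}$. This proves the second claim.

Suppose now that $\mathsf{ADV}\le\Gamma$. By the bounds in B.3, stage 3 is not reached when $Z\le4\theta$. It is thus reached with probability at most $(m+1)e^{-2\theta}\le1/\theta=\varepsilon/\ln(m+1)$, and it costs $O(\log m)\Gamma$. The first two stages cost at most $\mathsf{ADV}+10\varepsilon\Gamma$ in expectation. ∎

### B.5 Proof of Lemma 3.7

The function $g$ is increasing and satisfies $g(a)\ge2a$. Every request of the epoch is served with weights that sum to at most $2b$.

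**Slots.** A resource that needs its $j$-th slot has weight at least $2^{j-1}\ge j$. So at most $2b$ slots are needed in total.

**Loads.** A resource receives less than $57$ at each value of its weight. Its successive weights are $\theta_0=b/m$ and $\theta_{\ell+1}=g(\theta_\ell)$. For $H=H(b/m)$, we have $\theta_H\ge\max\{m,b/m\}$. Hence $\theta_{H+1}=e^{\theta_H}>\theta_H^2\ge b$, and $\theta_{H+2}>2b$. Only $\theta_0,\dots,\theta_{H+1}$ can be used to serve requests, which gives the bound on the loads.

**Survival.** The auxiliary request and its reference option are determined before the current coin, so Theorem 2.1 applies, with $M^0=2b+2\le4b$. With probability at least $1/2$, throughout the epoch,
$$\sum_je^{\Delta_j/2}\le8b,\qquad\text{and thus}\qquad\Delta_j\le2\ln(8b)\le5b\ \text{ for all }j.\tag{2}$$
We show that, on this event, step 4 never ends the epoch.

Consider step 4 for any request. Weights only increase, those used for this request sum to at most $2b$, and each $A_i$ is at most $1$. So the auxiliary reference options seen so far have total $\ell_1$ norm at most $2b$. By (2), the number of queries is at most $7b/\ln2<11b$. Also by (2), the algorithm's load on the pool is at most $2(2b+5b)=14b$.

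It remains to bound the updated weights. We split the resources into three groups.

- Resources whose weight never changed contribute at most $b$.
- Suppose that the last change was from $a<1$ to $2a$. While its weight was $a$, the resource added at least $56a$ to the pool. These resources contribute at most $2\cdot14b/56=b/2$.
- Suppose that the last change was from $a\ge1$ to $e^a$. The slot $j$ used at weight $a$ received at least $56a$ from the algorithm and at most $a$ from the reference solution. So $\Delta_j/2\ge13.5a\ge a+12$, which gives $e^a\le e^{-12}e^{\Delta_j/2}$. These slots are distinct, so by (2) these resources contribute at most $8be^{-12}<b/2$.

The weights therefore sum to at most $2b$. ∎

### B.6 Proof of Theorem 3.8

The number of queries is at most $\sum_k11b_k\le B$. By Lemma 3.7, stage $k$ is reached with probability at most $2^{1-k}$, whether it is an epoch or the final greedy stage.

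The function $H$ is nonincreasing, and $H(\beta/2)\le H(\beta)+1$. If $b_k\ge1$, then $b_k\ge B/2^{k+5}$, so $H(b_k/m)\le H(B/m)+k+5$. If $b_k=0$, then $B<2^{k+4}$, so
$$\log_2m\le H(1/m)\le H(B/m)+k+4 .$$
By Lemma 3.7 in the first case and the greedy bound of B.4 in the second, stage $k$ adds $O(H(B/m)+k)$ to the makespan. The expected makespan is thus $O(H(B/m)+1)$.

It remains to bound $H$. Let $T_0=1$ and $T_{j+1}=e^{T_j}$, so that $\log^*u=\min\{j:u\le T_j\}$. For $\beta\le1$, we have $H(\beta)\le\lceil\log_2(1/\beta)\rceil+\log^*m$. For $\beta>1$, we have $\beta>T_{\log^*\beta-1}$, so $H(\beta)\le1+(\log^*m-\log^*\beta)^+$. ∎

### B.7 Proof of Theorem 3.1

**Upper bounds.** Use Theorem 3.5 when $B\ge10m\ln(m+1)$, and Theorem 3.8 otherwise. For $m\ln m\le B<10m\ln(m+1)$, the latter gives $O(1)$, as required.

**Lower bound for $B\ge m\ln m$.** Take $h=1$ and $\eta=1/2-\varepsilon$ with $\varepsilon\le1/4$. Then
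$$d=2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2.\tag{3}$$

If $m\ge48^2$, choose $\varepsilon=\frac1{28}\sqrt{m\ln m/B}$. Since $K\ge m/3$, we may take $s=\frac12\ln m$. Then $u_1=4\sqrt m\le K/4$, and Lemma 3.3 gives $R(m,B)\ge1+\varepsilon/4$.

If $m<48^2$, choose $\varepsilon=1/(4\sqrt B)$. By Lemma 3.2, the first block fails with probability at least $1/(4e)$. The last part of B.2 then gives $R(m,B)-1=\Omega(1/\sqrt B)$, which is the claim for bounded $m$.

**Lower bounds for $B\le m\ln m$.** Since $R$ is nonincreasing in $B$, we already have $R(m,B)-1=\Omega(1)$. It suffices to prove $R(m,B)\ge1+h/16$ for each of the two values of $h$ below, whenever that value is at least $4$.

Take $\eta=1/h$. Then $d\le\ln h\le2^h$. If $2^h\le m$, we have $K\ge m/2^{h+1}$, and so $8dB/K\le4^{h+2}B/m$. By Lemma 3.3, it is enough to show that $u_h\le m/2^{h+3}$ for some $s\ge4^{h+2}B/m$. This inequality also implies $2^h\le m$.

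*First choice:* $h=\lfloor\log_{44}(m/(16B))\rfloor$ and $s=11^{-h}$. Since $4e<11$, induction gives $u_\ell\le11^\ell$ for $\ell\le h$. Moreover, $11^h\le m/2^{h+3}$ because $m\ge16\cdot44^h$.

*Second choice:* with $\beta=\max\{1,B/m\}$, take
$$h=\lfloor(\log^*m-\log^*\beta-5)/4\rfloor,\qquad s=4^{h+2}\beta .$$
Since $4v\le\exp(\exp v)$ for all $v>0$, we have $\log^*s\le\log^*\beta+2h+4$. The numbers $v_\ell=su_\ell\ge16$ satisfy $v_{\ell+1}=4v_\ell e^{v_\ell}\le\exp(\exp v_\ell)$. Hence
$$\log^*v_h\le\log^*\beta+4h+4<\log^*m .$$
It follows that $v_h<m$, and so $u_h<m/4^{h+2}\le m/2^{h+3}$.

The second choice settles the middle regime. The larger of the two bounds settles the case $B\le m$. ∎

### B.8 Proof of Proposition 3.4

(i) Use one block with $h=\lfloor\log_2m\rfloor$, and build the instance by simulating the algorithm. Answer each query with an arbitrary eligible machine. At the end of a gadget, set $\sigma$ opposite to the guess, and let the reference solution spread the unqueried jobs evenly over $U^\sigma$.

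The queried jobs have total size $O(Bm/N)=o(1)$. Before the fillers, the reference loads are thus at most $1/2+o(1)$, and that of the last machine is $o(1)$. After the fillers, $\mathsf{OPT}=\mathsf{ADV}=1$. The block fails, so the algorithm has makespan at least $1+h/4-o(1)$.

(ii) We may assume that $m$ is large. Take the random instance given by the first choice in B.7 for budget $1$, which has $h=\Omega(\log m)$. Concatenate $B$ independent copies, multiplying the sizes in copy $k$ by $2^k$.

In some copy $k$, the algorithm makes at most one query in expectation. Stop the input after that copy, which does not change the algorithm's behavior up to that point. Apply Lemma 3.3 to the loads created in copy $k$, treating earlier copies as internal randomness. With probability at least $0.6$, the makespan is at least $2^kh/4$.

With probability $1-o(1)$, all copies are typical. The reference loads are then all equal and below $2^{k+1}$, so the reference solution is optimal. The ratio is therefore $\Omega(h)$. ∎

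## C AdWords with $B$ queries

### C.1 Proof of Lemma 4.1

We show that $\Phi=\sum_{i=0}^m\lambda_i$ is a supermartingale. Write $w_i=w_i(y)$. By convexity, for $i\ge1$,
$$z_i\le(1-\varepsilon)(e^{y_i}-1)\le(1-\varepsilon)\frac{w_i}{1-w_0}.\tag{4}$$
If $q=0$, all options are zero and nothing changes.

**Case $0<q\le1/2$.** The inequality $G(y)\le q\lambda_0$ reads
$$\sum_{i\ge1}\lambda_iw_i\le(q-w_0)\lambda_0 .$$
It implies $w_0<q$, since the left side is positive unless $y=0$. By (4),
$$\rho-z_i\ge\frac q{1-q}-\frac{w_0}{1-w_0}=\frac{q-w_0}{(1-q)(1-w_0)}>0,$$
so the prices remain positive. Combining the last three displays, a query increases $\Phi$ by
$$\sum_{i\ge1}\frac{\lambda_iz_i}{\rho-z_i}+\frac\varepsilon4\lambda_0\le(1-\varepsilon)(1-q)\lambda_0+\frac\varepsilon4\lambda_0\le(1-q)\lambda_0 .$$
Without a query, $\Phi$ decreases by $G(x^\star)=q\lambda_0$. The expected change is at most $0$.

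**Case $q>1/2$.** If $y_0\ge\varepsilon/2$, the algorithm picks $y$ and no price increases. Otherwise, (4) gives $z_i\le(1-\varepsilon)e^{\varepsilon/2}w_i\le(1-\varepsilon/2)w_i$. The change of $\Phi$ is then at most
$$-G(x^\star)+(1-\varepsilon/2)G(y)+\frac\varepsilon4\lambda_0\le-\frac\varepsilon2q\lambda_0+\frac\varepsilon4\lambda_0\le0 .$$

Now let $\mu_0=1$ at all times, and let $\mu_1,\dots,\mu_m$ start at $1$. They change only when $0<q\le1/2$. In that case, $\mu_i$ is multiplied by $(\rho-z_i)/\rho$ on a query and by $1+z_i$ otherwise. The expected multiplier is $q-(1-q)z_i+(1-q)(1+z_i)=1$.

Except on a query in step 2, $\lambda_i\mu_i$ and $e^{\Delta_i}$ are multiplied by the same factor, for every $0\le i\le m$. On such a query, the factor for $e^{\Delta_i}$ is that for $\lambda_i\mu_i$ times $e^{-\varepsilon y_i}$ if $i\ge1$, and times $e^{-y_0}$ if $i=0$. Hence $\lambda_i\mu_i\ge e^{\Delta_i}$ at all times, and we can take $M=\frac12\sum_{i=0}^m(\lambda_i+\mu_i)$. ∎

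### C.2 Proof of Theorem 4.2

**The algorithm.** The guarantee is trivial if $\varepsilon>1$. Otherwise, let $a=(m+1)/\varepsilon$ and $\theta=a/\Gamma$. Call an advertiser *open* while the sum of its winning bids is below $C_i$.

Giving item $t$ to advertiser $i$ is represented by the reward $\theta v_i^t$ in coordinate $i$ if $i$ is open, and by the zero vector otherwise. Discarding the item is also represented by the zero vector. Run Algorithm 3 on these options until the revenue reaches $\Gamma$ or it asks for query number $B+1$. Assign the remaining items arbitrarily.

Consider the run without the limit on queries. Let $\tau$ be the first time its revenue reaches $\Gamma$, or $\tau=n$ if it never does.

**Queries.** Since $v_i^t\le C_i$, the total auxiliary reward is always at most $2\theta$ times the revenue. At time $\tau-1$, it is therefore at most $2a$.

By (1), we have $Z\le4a$ except with probability at most $(m+1)e^{-2a}\le\varepsilon$. When $Z\le4a$, the inequality $\ln(1+\varepsilon/4)\ge\varepsilon/5$ gives
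$$Q^\tau\le1+\frac{30a}{\varepsilon}\le\frac{31(m+1)}{\varepsilon^2}=B .$$

**Revenue.** If the revenue reaches $\Gamma$, it is at least $\mathsf{ADV}$. Otherwise $\tau=n$. Let $S_i$ be the sum of the bids that the reference solution awards to $i$.

An advertiser that is no longer open pays $C_i$. One that is still open was open throughout, so it pays exactly $(1-\varepsilon)S_i-\Delta_i^\tau/\theta$. Since $u\le e^{u/2}$ for all $u$, every advertiser pays at least
$$(1-\varepsilon)\min\{C_i,S_i\}-e^{\Delta_i^\tau/2}/\theta .$$

In all cases, the revenue falls short of $\mathsf{ADV}$ by at most $\varepsilon\Gamma+M^\tau/\theta$. By optional stopping, this bound has expectation at most $2\varepsilon\Gamma$. The limit on queries intervenes with probability at most $\varepsilon$, and the shortfall is then at most $\Gamma$. The expected shortfall is thus at most $3\varepsilon\Gamma$.

**Lower bound.** Use the instance of Section 3.1 with $h=1$, $K=\lfloor m/2\rfloor$, $\eta=1/2-\delta$ and $\delta=\frac14\sqrt{K/B}$. Each machine becomes an advertiser with $C_i=1$. Each job becomes an item, on which the eligible advertisers bid its size and the others bid $0$. Cut the fillers into small items.

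A typical instance has $\mathsf{OPT}=\mathsf{ADV}=m$, which equals the total size of the items. We may assume that the algorithm gives every item to an eligible advertiser, since this never lowers its revenue. Its loss is then the total amount by which the winning bids exceed the limits. Each error contributes at least $1/4-\eta/2-o(1)=\delta/2-o(1)$ to this loss.

By Lemma 3.2, convexity and (3), the expected number of errors is at least
$$\frac K4\exp\Big(-\frac{16\delta^2B}{K}\Big)=\frac K{4e}.$$
Conditioning on a typical instance changes this by $o(1)$. Some typical instance therefore has expected relative loss at least $K\delta/(8em)-o(1)=\Omega(\sqrt{m/B})$. ∎

### C.3 Proof of Corollary 4.3

Simulate the algorithm of Theorem 4.2, and pass each of its decisions to the given algorithm as a recommendation. The simulation respects the budget for every $\Gamma>0$, and it does not depend on the coins or decisions of the given algorithm. Condition on the simulation, apply the two assumed guarantees, and take expectations. ∎
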